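# Parameter Convergence and Recovery of Hidden Gain Ratios in Adaptive Inner/Outer Loop Control of Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—The gains of the inner PI or PID loop of a commercial robot are usually withheld from its user. The dynamic modularity controllers of Wang, Ren, Cheah, Xie, and Lyu achieve tracking by adapting estimates of gain ratios, scale weights, and dynamic parameters. This paper asks where those estimates go. We consider the continuous-time joint-space controller for a rigid robot, an almost periodic reference and, in the PID case, the strict form of the original gain condition. If the torque demanded of a joint has infinitely many frequencies, its estimated gain ratios converge to the true ones whenever the zeros of its inner controller avoid a finite set. If these conditions hold at every joint, and no row of the regressor generates a nonzero constant along the reference, all estimates converge without persistent excitation. For coupled revolute arms with at least two joints and a minimal regressor, two nonresonant sinusoids per joint leave no exceptional gains. Convergence is then exponential, both from zero initial scale and dynamic estimates and from almost every initial state. The scale weights and dynamic parameters are recovered up to factors $\mu$ and $1/\mu$, where $\mu$ is the positive root of an explicit cubic.

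## I. Introduction

Modularity allows a machine to be used without knowledge of its interior. In most commercial robots, the manufacturer seals a PI (proportional-integral) or PID (proportional-integral-derivative) servo inside each joint, and the user supplies only a position or velocity command. Wang *et al.* [1] showed that adaptive dynamic compensation is still possible through this interface. Their outer loop estimates:

1. the ratios between the gains of each inner controller;
2. one scale weight per joint, representing the reciprocal of its leading effective gain;
3. the dynamic parameters of the manipulator.

They also observe that the inner gains are withheld to protect intellectual property [1, Remark 1]. This raises a natural question. Does the outer loop, merely by tracking, find out what the manufacturer has hidden?

The analysis in [1] establishes tracking under stability assumptions on the estimated gains. Wang, Li, and Jiang [2] removed that type of assumption by inverting the robot dynamics. Neural-network and disturbance-observer designs accommodate more general inner loops (see [3] and its references). To our knowledge, the limits of the estimates in [1] have not been determined.

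Parameter convergence is well understood for linear model reference control [4] and for torque-controlled robots under excitation conditions [5], [6]. Convergence of estimates without excitation is known for adaptive nonlinear stabilizers [7]. These results do not settle the present question. The signals used to estimate the gain ratios are generated by the adaptive controller itself. Moreover, the remaining unknowns enter bilinearly (compare [8]), with a scale ambiguity familiar from drive-gain identification [9]. The full regressor is therefore never persistently exciting.

In this paper, we answer the question for the joint-space controller of [1] and almost periodic references, without changing the controller. We first show that the nonlinearity of the robot reveals the gain ratios: a joint torque with infinitely many frequencies suffices, apart from finitely many exceptional controller zeros (Theorem 1).

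We then consider the case in which every joint is exposed in this way and no regressor row generates a nonzero constant. All estimates converge, whatever the rank of the regressor (Theorem 2). When scale is the only remaining ambiguity, a conserved quantity determines the limit for almost every initial state (Theorem 3).

Finally, we verify these conditions for coupled revolute arms with minimal regressors, using explicit multisine references of arbitrarily small amplitude (Theorem 4 and Corollary 1). Under these references, a revolute joint can hide its gain ratios only if it is an isolated flywheel whose mechanical pole is cancelled by its controller. In that case no experiment started from rest can reveal the cancelled zero.

The conserved quantity has a precedent in machine learning. The laws for the scale weights and dynamic parameters have the algebraic form of feedback alignment [10], for which parabolic invariants and cubic limit equations are known in linear networks [11], [12]. There the update is driven by the fitting error itself. Here it is driven by the output of a nonlinear robot, through an inner controller that is being estimated at the same time.

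## II. Preliminaries

### A. Manipulator Dynamics and Inner Loop

Consider the $n$-joint manipulator

$$
M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+g(q)=Ku, \tag{1}
$$

where $M,C,g$ are smooth, and $B,K$ are constant, diagonal, and positive definite. We use the following standard properties.

*Property 1:* $M(q)$ is symmetric and uniformly positive definite.

*Property 2:* $\dot M-2C$ is skew-symmetric.

*Property 3:* There are a smooth regressor $Y_d$ and a constant $a\in\mathbb R^N$, $N\ge2$, such that

$$
M(q)\dot\psi+C(q,\dot q)\psi+B\psi+g(q)=Y_d(q,\dot q,\psi,\dot\psi)a .
$$

Let $q_c$ be the position command and $p=d/dt$. The inner controller has unknown diagonal positive definite gains and takes one of two forms:

$$
\begin{aligned}
\text{PI }(r=1):&\quad u=K_P\dot\zeta+K_I\zeta, &&\zeta=q_c-q,\\
\text{PID }(r=2):&\quad u=K_D\ddot\zeta+K_P\dot\zeta+K_I\zeta, &&\dot\zeta=q_c-q.
\end{aligned}
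$$

In both cases

$$
(Ku)_i=k_i\,\pi_i(p)\zeta_i, \tag{2}
$$

where $k_i>0$ and $\pi_i$ is a monic Hurwitz polynomial of degree $r$. Its lower coefficients form the vector $\kappa_i$ of *gain ratios*, namely $k_{I,i}/k_{P,i}$ for PI and $[k_{P,i},k_{I,i}]^T/k_{D,i}$ for PID. The true *scale weight* is $w_i=1/k_i$.

### B. Adaptive Outer Loop

We study the outer loop version of the Slotine–Li controller [13] given in [1, Sec. IV-A], with the PID modification of [1, Sec. III-D]. Let $\alpha>0$. Let $K_c=\mathrm{diag}[k_{c,i}]$ be zero for PI and positive definite for PID. With $\Delta q=q-q_d$ and $e=q-q_r$, define

$$
\dot q_r^*=\dot q_d-\alpha\Delta q,\qquad \dot q_r=\dot q_r^*+K_ce,\qquad \xi=\dot q-\dot q_r^* .
$$

Thus $\xi=\Delta\dot q+\alpha\Delta q=\dot e+K_ce$.

Write $Y=Y_d(q,\dot q,\dot q_r^*,\ddot q_r^*)$, with rows $Y_i$. The command is generated by

$$
q_c=q_r+z^{(r-1)},\qquad z_i^{(r)}+\hat\kappa_i^TZ_i=-k_{c,i}e_i+\hat w_iY_i\hat a, \tag{3}
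$$

where $Z_i=z_i$ for PI and $Z_i=[\dot z_i,z_i]^T$ for PID. The adaptation laws are

$$
\dot{\hat w}_i=-\lambda_i(Y_i\hat a)\xi_i,\qquad
\dot{\hat a}=-\Gamma Y^T\xi,\qquad
\dot{\hat\kappa}_i=\Lambda_iZ_i\xi_i. \tag{4}
$$

Here $\lambda_i>0$, and $\Gamma,\Lambda_i$ are symmetric positive definite. No projection is used, and all initial values are arbitrary.

Two assumptions hold throughout the paper.

*Assumption 1:* $q_d,\dot q_d,\ddot q_d$ are almost periodic in the sense of Bohr. This includes periodic references and finite sums of sinusoids.

*Assumption 2:* In the PID case, $(K_D+K^{-1}B)K_c+K_P-K_IK_c^{-1}>0$.

Assumption 2 is the strict form of the gain condition in [1, Theorem 4]. It holds for all sufficiently large $K_c$.

### C. Stability and a Conserved Quantity

Set $\eta=z-\zeta$ and $\chi=e+K_c\eta$, so that $\eta^{(r-1)}=e$ and $\dot\chi=\xi$. Define $D=\mathrm{diag}[k_i]+B$ and

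$$
\begin{aligned}
\text{PI}:&\quad H=KK_I, &&E=0, &&x=(\Delta q,\xi),\\
\text{PID}:&\quad H=KK_IK_c^{-1}, &&E=KK_P-H, &&x=(\Delta q,\xi,e).
\end{aligned}
$$

Write $H=\mathrm{diag}[h_i]$ and $\Delta\kappa_i=\hat\kappa_i-\kappa_i$. Since $k_i[\pi_i(p)\eta_i+k_{c,i}e_i]=k_i\xi_i+(Ee)_i+h_i\chi_i$, equations (1)–(3) give

$$
M\dot\xi+C\xi+D\xi+Ee=m,\qquad
m_i=k_i\hat w_iY_i\hat a-Y_ia-k_i\Delta\kappa_i^TZ_i-h_i\chi_i. \tag{5}
$$

The full state is $(x,\theta,Z)$, where $\theta=(\hat w,\hat a,\hat\kappa,\chi)$.

Let $\langle v,v'\rangle=v^T\Gamma^{-1}v'$ and $\|v\|^2=\langle v,v\rangle$, and let $|\cdot|$ be the Euclidean norm. Define

$$
Q=\sum_i\frac{\hat w_i}{\lambda_i}-\frac12\|\hat a\|^2. \tag{6}
$$

*Lemma 1:* Every solution exists for all $t\ge0$ and is bounded. Moreover, $x\in\mathcal L_2$, $x\to0$, and $Q$ is constant.

The stability assertions follow [1], together with the inversion argument of [2]. We give the proof because its identities are needed later.

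*Proof:* By (4), $\sum_i\dot{\hat w}_i/\lambda_i=-\xi^TY\hat a=\langle\hat a,\dot{\hat a}\rangle$. Hence $\dot Q=0$. Let

$$
\begin{aligned}
V_0&=\tfrac12\xi^TM\xi+\tfrac12e^T(2DK_c+E)e+\tfrac\epsilon2|\Delta q|^2,\\
P_i&=\frac{k_i\hat w_i^2}{2\lambda_i}+\frac{k_i}2\Delta\kappa_i^T\Lambda_i^{-1}\Delta\kappa_i+\frac{h_i}2\chi_i^2 .
\end{aligned}
$$

For any constant $v$, differentiation gives

$$
\dot V_0=\xi^Tm-\mathcal D(x),\qquad
\dot P_i=-\xi_i(m_i+Y_ia),\qquad
\frac d{dt}\langle v,\hat a\rangle=-\xi^TYv, \tag{7}
$$

where

$$
\mathcal D=\dot e^TD\dot e+e^TK_c(DK_c+E)e+\epsilon\Delta q^T(\alpha\Delta q-\xi).
$$

By Assumption 2, $\mathcal D$ is a positive definite quadratic form in $x$ for small $\epsilon>0$. For $\mu\ne0$, put

$$
V_\mu=V_0+\frac12\sum_i\Big[\frac{k_i}{\lambda_i}(\hat w_i-\mu w_i)^2+k_i\Delta\kappa_i^T\Lambda_i^{-1}\Delta\kappa_i+h_i\chi_i^2\Big]+\frac\mu2\Big\|\hat a-\frac a\mu\Big\|^2.
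$$

This differs by a constant from $V_0+\sum_iP_i-\langle a,\hat a\rangle-\mu Q$. Therefore

$$
\dot V_\mu=-\mathcal D(x)\qquad\text{for every }\mu\ne0. \tag{8}
$$

Taking $\mu=1$ bounds $x$, $\theta$, and $\int|x|^2$ on the maximal interval of existence. Now write (1) as

$$
k_i\pi_i(p)\zeta_i=p\,(M\dot q)_i+g_i^*(q,\dot q),\qquad g^*=(C-\dot M+B)\dot q+g. \tag{9}
$$

The filters $p^l/\pi_i(p)$, $0\le l\le r$, are proper and stable. Thus $\zeta,\dots,\zeta^{(r-1)}$ are bounded, and so is $Z$, because $z=\zeta+\eta$. The solution is consequently global and $\dot x$ is bounded. Barbalat's lemma gives $x\to0$. ∎

## III. Convergence of the Adaptive Outer Loop

Define the regressor and torque along the reference by

$$
Y^0=Y_d(q_d,\dot q_d,\dot q_d,\ddot q_d),\qquad \tau=Y^0a.
$$

Let $\mathcal S_i=\{Y_i^0v:v\in\mathbb R^N\}$, a space of functions of time. Let $z_i^0$ be the almost periodic solution of $k_i\pi_i(p)z_i^0=\tau_i$, and form $Z_i^0$ from it in the same way as $Z_i$.

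We use three standard facts about almost periodic functions [14]. They are uniform limits of trigonometric polynomials. Their averages over $[t,t+T]$ converge uniformly in $t$ as $T\to\infty$. A nonzero such function has positive mean square and a nonzero Fourier coefficient.

### A. Recovery of the Gain Ratios

*Definition 1:* Joint $i$ is *exposed* if $d^TZ_i^0\in\mathcal S_i+\mathbb R$, with $d\in\mathbb R^r$, implies $d=0$.

In words, an error in the gain ratios cannot be imitated by a change of dynamic parameters and a constant offset.

*Theorem 1:* Under Assumptions 1 and 2, the following statements hold.

1. If joint $i$ is exposed, then $\hat\kappa_i\to\kappa_i$ from every initial state.
2. Suppose that $\tau_i$ has infinitely many nonzero Fourier coefficients. Then there is a set $\mathcal X_i$ of at most $r(N-1)$ complex numbers, determined by $r$, $Y_i^0$, and $a$, such that joint $i$ is exposed whenever $\pi_i$ has no zero in $\mathcal X_i$.

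The proof uses two lemmas.

*Lemma 2:* Let $\phi$ be a vector of linearly independent real almost periodic functions. There are $T,b>0$ such that every relation $\dot\rho=\phi^TF+\varepsilon$, with $\rho,F$ continuously differentiable, implies

$$
|F(t)|\le b\Big[|\rho(t)|+|\rho(t+T)|+\int_t^{t+T}\big(|\rho|+|\dot F|+|\varepsilon|\big)\Big].
$$

*Proof:* The mean of $\phi\phi^T$ is positive definite. Choose a trigonometric polynomial $\psi$ uniformly close to $\phi$, and choose $T$ large. Then $\int_t^{t+T}\psi\phi^T$ has an inverse bounded uniformly in $t$. Multiply the relation by $\psi$ and integrate over $[t,t+T]$. Integrating $\psi\dot\rho$ by parts and using $|F(s)-F(t)|\le\int_t^{t+T}|\dot F|$ gives the bound. ∎

Let $\beta_i=1$ for PI and $\beta_i=[0,1/k_{c,i}]^T$ for PID. Define

$$
m_i^0(t,\theta)=k_i\hat w_iY_i^0\hat a-\tau_i-k_i\Delta\kappa_i^T(Z_i^0+\beta_i\chi_i)-h_i\chi_i. \tag{10}
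$$

*Lemma 3:* Along every solution, $m\in\mathcal L_2$. Every limit point $\bar\theta$ of $\theta(t)$ satisfies $m_i^0(\cdot,\bar\theta)\equiv0$ for all $i$.

*Proof:* Subtract from (9) the same identity evaluated along the reference:

$$
k_i\pi_i(p)(\zeta_i-z_i^0)=p\,[M(q)\dot q-M(q_d)\dot q_d]_i+[g^*(q,\dot q)-g^*(q_d,\dot q_d)]_i .
$$

Both brackets are $O(|x|)$. Hence $\zeta_i-z_i^0$ and its derivatives of order below $r$ belong to $\mathcal L_2$. For PI we have $\eta=\chi$, and for PID we have $\eta=K_c^{-1}(\chi-e)$ and $\dot\eta=e$. In both cases $Z_i-Z_i^0-\beta_i\chi_i\in\mathcal L_2$. Also $Y-Y^0=O(|x|)$, so

$$
m_i-m_i^0=(Y_i-Y_i^0)(k_i\hat w_i\hat a-a)-k_i\Delta\kappa_i^T(Z_i-Z_i^0-\beta_i\chi_i) \tag{11}
$$

belongs to $\mathcal L_2$.

Choose a basis $\phi_i$ for the span of $1$ and the entries of $Y_i^0$ and $Z_i^0$. Then $m_i^0=\phi_i^TF_i(\theta)$ for a polynomial map $F_i$. By (5),

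$$
\frac d{dt}(M\xi)_i=\phi_i^TF_i+\varepsilon_i,\qquad \varepsilon_i\in\mathcal L_2.
$$

Since $\dot\theta=O(|\xi|)$, we have $\dot F_i\in\mathcal L_2$. Lemma 2 now gives $F_i\in\mathcal L_2$, and hence $F_i\to0$. Both assertions follow. ∎

*Proof of Theorem 1:* At every limit point, (10) gives $\Delta\kappa_i^TZ_i^0\in\mathcal S_i+\mathbb R$. For an exposed joint this forces $\Delta\kappa_i=0$. Since $\theta$ is bounded, part 1 follows.

For part 2, let $G$ range over the proper stable real rational functions, and let $G\tau_i$ be the almost periodic response to $\tau_i$. If $G\tau_i$ is constant, then $G$ vanishes at infinitely many points, so $G=0$. Thus the space

$$
\{G:G\tau_i\in\mathcal S_i+\mathbb R\}
$$

has dimension at most $N$. It contains $G=1$, so its strictly proper elements form a space of dimension at most $N-1$.

Among these strictly proper elements, consider those with at most $r$ poles, and choose a maximal linearly independent family. Let $\mathcal X_i$ be the set of poles of this family. It has at most $r(N-1)$ points and contains the poles of every element under consideration.

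If joint $i$ is not exposed, some nonzero $d(p)/\pi_i(p)$ with $\deg d<r$ is such an element. It has a pole, which is both a zero of $\pi_i$ and a point of $\mathcal X_i$. ∎

*Remark 1:* The spectral condition concerns the torque. A pendulum following a single sinusoid already satisfies it, because $\sin(A\sin\omega t)$ has infinitely many harmonics. For a fixed robot and reference satisfying the condition, the excluded gains form a set of measure zero.

### B. Convergence Without Persistent Excitation

Many pairs $(\hat w,\hat a)$ may reproduce the required torque, and Lemma 3 alone would allow the estimates to drift among them forever. To exclude such drift, introduce the linear space

$$
\mathcal A=\{v\in\mathbb R^N:\ Y_i^0v\in\mathbb R\,\tau_i\ \text{ for every }i\}.
$$

It contains $a$ and the kernel of $Y^0$. The next theorem places no restriction on its dimension.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold, every joint is exposed, and $1\notin\mathcal S_i$ for every $i$. Then, from every initial state, $\hat\kappa\to\kappa$, $\chi\to0$, and $\hat w,\hat a$ converge to constants satisfying

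$$
\hat w_iY_i^0\hat a=w_i\tau_i,\qquad i=1,\dots,n. \tag{12}
$$

*Proof:* At every limit point, $\Delta\kappa=0$ by Theorem 1. Equation (10) then places the constant $h_i\chi_i$ in $\mathcal S_i$. Hence $\chi=0$ and (12) holds.

An exposed joint has $\tau_i\not\equiv0$, so $Y_i^0v=c_i(v)\tau_i$ defines linear functionals $c_i$ on $\mathcal A$. By (12), every limit point satisfies

$$
\hat a\in\mathcal A,\qquad c_i(\hat a)\ne0,\qquad \hat w_i=w_i/c_i(\hat a). \tag{13}
$$

For $v\in\mathcal A$, define

$$
I_v=\langle v,\hat a\rangle-\sum_ic_i(v)P_i.
$$

Using (7) and $Y_i^0[c_i(v)a-v]=0$, we obtain

$$
\dot I_v=\sum_i\xi_i\Big\{c_i(v)m_i+(Y_i-Y_i^0)[c_i(v)a-v]\Big\}.
$$

Each summand is a product of two $\mathcal L_2$ functions. Therefore $I_v$ converges. Its limit is linear in $v$, so it equals $\langle v,a^*\rangle$ for some $a^*\in\mathcal A$. By (13), every limit point solves

$$
\langle v,\hat a-a^*\rangle=\sum_i\frac{w_i\,c_i(v)}{2\lambda_i\,c_i(\hat a)^2}\qquad\text{for all }v\in\mathcal A. \tag{14}
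$$

We show that (14) has finitely many solutions, even in the complexification of $\mathcal A$. Extend the $c_i$ linearly and the inner product bilinearly.

Suppose that solutions $a_j$ satisfy $|a_j|\to\infty$. Passing to a subsequence, let $a_j/|a_j|\to a_\infty\ne0$. Take for $v$ the complex conjugate of $a_\infty$. The left side of (14) is then unbounded. On the right, a term with $c_i(a_\infty)=0$ vanishes, because $c_i$ is real and so $c_i(v)=0$. Every other term tends to zero. This contradiction shows that the complex solution set is bounded.

That set is defined by polynomial equations and the conditions $c_i\ne0$, so it is constructible. By Chevalley's theorem, projections of constructible sets are constructible [15]. Each coordinate projection is therefore finite or cofinite in $\mathbb C$, and boundedness makes it finite.

It follows from (13) that $\theta(t)$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so it is a single point. ∎

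### C. Limit and Rate of Convergence

Let $S=\sum_iw_i/\lambda_i$, and let $Q_0$ be the initial value of (6).

*Theorem 3:* In addition to the hypotheses of Theorem 2, suppose that $\mathcal A=\mathbb Ra$.

1. Along every solution, $\hat\kappa\to\kappa$, $\hat w\to\mu w$, and $\hat a\to a/\mu$, where $\mu$ is a real root of
$$
2S\mu^3-2Q_0\mu^2-\|a\|^2=0. \tag{15}
$$
2. If this root is simple, the estimates and the errors $\Delta q,\Delta\dot q$ converge exponentially.
3. Equation (15) has exactly one positive root, and that root is simple. It is the limit for every initial state with $Q_0>-\frac32(S\|a\|)^{2/3}$, and for Lebesgue almost every initial state without this restriction.

*Proof:* Part 1 follows from (13) and the conservation of $Q$, which give

$$
Q_0=S\mu-\frac{\|a\|^2}{2\mu^2}.
$$

On $\mu>0$, the right side increases from $-\infty$ to $\infty$ with positive derivative. On $\mu<0$, its only critical value is its maximum, $-\frac32(S\|a\|)^{2/3}$. A root is simple exactly when $S\mu^3+\|a\|^2\ne0$. It remains to prove part 2 and the almost-everywhere assertion.

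*Step 1: Linearization.* Fix a simple root $\mu$ and restrict the system to the invariant surface $Q=Q_0$. This surface is a graph over the state coordinates other than $\hat w_1$. It contains the solution

$$
x=0,\qquad \theta=(\mu w,a/\mu,\kappa,0),\qquad Z=Z^0.
$$

Let $y=(x,\delta,\tilde Z)$ be the deviation from this solution in those coordinates. In the linearized system, $\delta=(\delta w,\delta a,\delta\kappa,\delta\chi)$ ranges over the tangent hyperplane

$$
\sum_i\delta w_i/\lambda_i=\langle a,\delta a\rangle/\mu. \tag{16}
$$

The difference (11) is of second order. The linearization of $m_i$ is therefore

$$
\delta m_i=\frac{k_i}{\mu}\delta w_i\,\tau_i+\mu Y_i^0\delta a-k_i\delta\kappa_i^TZ_i^0-h_i\delta\chi_i=\phi_i^TL_i\delta,
$$

with constant matrices $L_i$. The variables $(x,\delta)$ obey a closed linear system with bounded coefficients, in which $\dot\delta=O(|\xi|)$. By (3), the remaining equation is $\dot{\tilde Z}=A_0\tilde Z+O(|x|+|\delta|)$, with $A_0$ constant and Hurwitz.

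The map $\delta\mapsto(L_1\delta,\dots,L_n\delta)$ is injective on (16). Indeed, suppose that every $\delta m_i$ vanishes identically. Exposure gives $\delta\kappa=0$, and $1\notin\mathcal S_i$ gives $\delta\chi=0$. Then $\delta a\in\mathcal A$, so $\delta a=sa$ and $\delta w=-s\mu^2w$ for some scalar $s$. Equation (16) becomes $s(S\mu^3+\|a\|^2)=0$, whence $s=0$.

*Step 2: A strictly decreasing quadratic form.* Below, $b_1,b_2,\dots$ are positive constants. Apply Lemma 2 to the linearized system, with $\rho=(M(q_d)\xi)_i$, $F=L_i\delta$, and a common large $T$. Injectivity gives

$$
|\delta(t)|\le b_1\Big[|x(t)|+|x(t+T)|+\int_t^{t+T}|x|\Big].
$$

Square this inequality and integrate over an interval of length one. Because the $(x,\delta)$ system has bounded coefficients, $|(x,\delta)(t)|^2$ is at most a constant times $\int_t^{t+1}|(x,\delta)|^2$. With $T_1=T+1$, we obtain

$$
|(x,\delta)(t)|^2\le b_2\int_t^{t+T_1}|x|^2. \tag{17}
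$$

The function $V_\mu$ has no constant or linear part at $y=0$. Let $W_0$ be its quadratic part, which is indefinite when $\mu<0$. The second-order terms of (8) give $\dot W_0=-\mathcal D(x)$ along the linearization. By (17), $W_0$ decreases over $[t,t+T_1]$ by at least a positive multiple of $|(x,\delta)(t)|^2$.

Choose $\Pi>0$ with $A_0^T\Pi+\Pi A_0=-I$. Then $e^{A_0T_1}$ is a strict contraction in the $\Pi$-norm, and

$$
\tilde Z(t+T_1)=e^{A_0T_1}\tilde Z(t)+O(|(x,\delta)(t)|).
$$

For small $\epsilon'>0$, the bounded quadratic form $W=W_0+\epsilon'\tilde Z^T\Pi\tilde Z$ therefore satisfies

$$
W(t+T_1,y(t+T_1))\le W(t,y(t))-2b_3|y(t)|^2. \tag{18}
$$

*Step 3: The nonlinear system.* Near $y=0$, the second derivatives of the vector field with respect to $y$ are bounded uniformly in $t$. Consider two nonlinear solutions that remain in a small ball about $0$ for $t\ge t_0$. Their difference $\Delta y$ solves a linear system uniformly close to the linearization. For a sufficiently small ball, $\Delta y$ satisfies (18) with $b_3$ in place of $2b_3$.

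If both solutions tend to zero, the values of $W(\cdot,\Delta y)$ at the times $t+jT_1$ decrease to zero. Hence

$$
b_3|\Delta y(t)|^2\le W(t,\Delta y(t))\le b_4|\Delta y(t)|^2,\qquad t\ge t_0, \tag{19}
$$

where we may take $b_4>b_3$. Thus $W$ contracts by the factor $1-b_3/b_4$ over every interval of length $T_1$. Taking one of the two solutions to be zero proves part 2.

Finally, let $\mu<0$. Since $N\ge2$, there is $v\ne0$ with $\langle a,v\rangle=0$. The direction $\delta a=v$, with all other components zero, satisfies (16) and has $W=\mu\|v\|^2/2<0$. By (19), each line in this direction contains at most one state at time $t_0$ whose solution stays in the ball and tends to zero. These states form a Borel set, which is null by Fubini's theorem.

The flow from time $0$ to time $t_0$ is a diffeomorphism onto its image. Taking the union over integer $t_0$ shows that the basin of this root is null in the surface $Q=Q_0$. Only one value of $Q_0$ produces a multiple root, so a second application of Fubini's theorem completes the proof. ∎

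*Remark 2:* Multiplying $a$ and $K$ by the same positive number does not change the motion. One common factor is therefore invisible to every outer loop that measures only motion. Theorem 3 identifies the factor that this controller selects. The true values, $\mu=1$, can be reached only from the hypersurface $Q_0=S-\|a\|^2/2$.

## IV. Revolute Manipulators and Further Discussions

### A. Explicit References

For an arm with revolute joints, the standard regressor has the following additional property.

*Property 4:* For every $v\in\mathbb R^N$,

$$
Y_d(q,\dot q,\dot q,\ddot q)v=\frac d{dt}(M_v\dot q)-\frac\partial{\partial q}\Big(\tfrac12\dot q^TM_v\dot q-U_v\Big)+B_v\dot q. \tag{20}
$$

Here $M_v$ is symmetric, $M_v$ and $U_v$ are real trigonometric polynomials in $q$, and $B_v$ is constant and diagonal. All three are linear in $v$. We have $M_a=M$ and $B_a=B$, and we write $U=U_a$.

We use the following terminology.

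- The regressor is *minimal* if (20) vanishes identically only for $v=0$.
- The arm is *coupled* if its Lagrangian is not a sum of Lagrangians of two complementary nonempty groups of joints.
- Joint $i$ is *linear* if row $i$ of the left side of (1) is $\sum_lM_{il}\ddot q_l+B_{ii}\dot q_i$, with constant $M_{il}$.
- A linear joint is a *flywheel* if also $M_{il}=0$ for $l\ne i$.

Consider the reference

$$
q_{d,i}=\bar q_i+\sum_{\nu\in J_i}A_\nu\sin(\omega_\nu t+\varphi_\nu). \tag{21}
$$

The sets $J_i$ are finite, disjoint, and nonempty, with $A_\nu\ne0$ and $\omega_\nu>0$. We require

$$
\sum_\nu\varrho_\nu\omega_\nu\ne0\quad\text{for all integer vectors }\varrho\text{ with }0<\sum_\nu|\varrho_\nu|\le8. \tag{22}
$$

This excludes only finitely many hyperplanes of frequencies, so periodic references are allowed.

*Theorem 4:* Suppose that Properties 1–4 hold, the reference satisfies (21) and (22), and each linear joint carries at least two sinusoids. Then:

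1. $1\notin\mathcal S_i$ for every $i$.
2. If the regressor is minimal and the arm is coupled, then $\mathcal A=\mathbb Ra$.
3. Joint $i$ is exposed unless it is a flywheel with $\pi_i(-B_{ii}/M_{ii})=0$.

*Proof:* Let $\jmath=\sqrt{-1}$. For $\sigma\in\mathbb Z^n$, put $\ell_\sigma=\jmath\sigma^T\dot q_d$ and $p_\sigma=p+\ell_\sigma$.

*Step 1: Separation of modes.* The functions $e^{\jmath\sigma^Tq_d}$ are linearly independent over the finite sums of exponentials $e^{\jmath\omega t}$, $\omega\in\mathbb R$. The argument is the classical one from Liouville's theory of integration [16].

Take a shortest nontrivial relation $\sum_\sigma b_\sigma e^{\jmath\sigma^Tq_d}=0$. It has at least two terms. Differentiate it, and use the original relation to eliminate the term with index $\sigma'$. Minimality gives, for every other index $\sigma$ present,

$$
\ell_{\sigma-\sigma'}b_\sigma b_{\sigma'}=b_\sigma\dot b_{\sigma'}-b_{\sigma'}\dot b_\sigma.
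$$

The largest frequency of $\ell_{\sigma-\sigma'}$ is positive. The left side thus contains a frequency larger than any on the right, a contradiction.

Fix $i$, and let $M_{v,\sigma},U_{v,\sigma}$ be the Fourier coefficients of $M_v,U_v$ in $q$. By (20), $Y_i^0v=\sum_\sigma\Upsilon_\sigma(v)e^{\jmath\sigma^Tq_d}$, where

$$
\begin{aligned}
\Upsilon_0(v)&=(M_{v,0}\ddot q_d+B_v\dot q_d)_i,\\
\Upsilon_\sigma(v)&=p_\sigma(M_{v,\sigma}\dot q_d)_i-\jmath\sigma_i\big(\tfrac12\dot q_d^TM_{v,\sigma}\dot q_d-U_{v,\sigma}\big),\qquad\sigma\ne0.
\end{aligned} \tag{23}
$$

If $Y_i^0v=1$, independence gives $\Upsilon_0(v)=1$. But $\Upsilon_0(v)$ has mean zero, which proves part 1.

By (22), the functions

$$
1,\qquad \dot q_{d,l},\qquad \ddot q_{d,l},\qquad \dot q_{d,l}\dot q_{d,l'}\quad(l\le l') \tag{24}
$$

are linearly independent. Hence $\Upsilon_\sigma(v)=0$ implies that mode $\sigma$ of row $i$ of (20) vanishes identically in $(\dot q,\ddot q)$.

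*Step 2: A single scale.* Let $Y_i^0v=c_i\tau_i$ for all $i$. By Step 1, row $i$ of (20) for $v$ is identically $c_i$ times that for $a$. The acceleration terms give $(M_v)_{il}=c_iM_{il}$. The momentum derivatives then cancel, and the remaining terms give

$$
\partial_iM_v=c_i\,\partial_iM,\qquad \partial_iU_v=c_i\,\partial_iU.
$$

Whenever $c_i\ne c_l$, these identities and symmetry imply

$$
M_{il}=0,\qquad \partial_iM_{ll'}=0\ \text{ for all }l',\qquad \partial_i\partial_lU=0.
$$

The Lagrangian thus splits according to the values of the $c_i$. For a coupled arm all $c_i$ coincide, and minimality gives $v=c_1a$. This proves part 2.

*Step 3: A joint that is not exposed is linear.* Suppose that joint $i$ is not exposed. Applying $k_i\pi_i(p)$ to the relation in Definition 1 gives

$$
d(p)\tau_i=\pi_i(p)Y_i^0v+\text{constant} \tag{25}
$$

for some $v$ and some nonzero real polynomial $d$ of degree less than $r$. By Step 1,

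$$
d(p_\sigma)\Upsilon_\sigma(a)=\pi_i(p_\sigma)\Upsilon_\sigma(v),\qquad\sigma\ne0. \tag{26}
$$

Regard both sides as Laurent polynomials in $X_\nu=e^{\jmath(\omega_\nu t+\varphi_\nu)}$, with $pX^\varrho=\jmath(\varrho^T\omega)X^\varrho$. Assign $X^\varrho$ the degree $\sum_\nu|\varrho_\nu|$. Both sides have degree at most four, so (22) makes (26) an identity in independent variables $X_\nu$.

Fix $\sigma\ne0$. For every $\gamma\in\mathbb C$, the operator $p_\sigma+\gamma$ raises the degree of a nonzero Laurent polynomial by exactly one. To see this, note that $p+\gamma$ does not raise degree, while $\ell_\sigma$ contains both $X_\nu$ and $X_\nu^{-1}$ for some $\nu$. Newton polytopes add under multiplication, and changing $\varrho_\nu$ by one of $\pm1$ increases $\sum|\varrho_\nu|$ by one. This norm attains its maximum at a vertex of the polytope, which proves the claim.

These operators are in particular injective, so common factors of $d$ and $\pi_i$ can be cancelled in (26). The reduced polynomials $d_0,\pi_0$ are coprime, and $\pi_0$ is nonconstant. A Bézout identity $s_1d_0+s_2\pi_0=1$ gives

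$$
\Upsilon_\sigma(a)=\pi_0(p_\sigma)\big[s_1(p_\sigma)\Upsilon_\sigma(v)+s_2(p_\sigma)\Upsilon_\sigma(a)\big].
$$

Consequently $\Upsilon_\sigma(a)=(p_\sigma+\gamma)f$, where $-\gamma\ne0$ is a zero of $\pi_i$ and $f$ has degree at most one.

Write $M_\sigma=M_{a,\sigma}$, $U_\sigma=U_{a,\sigma}$, and

$$
f=(M_\sigma\dot q_d)_i+f_0+f_1,
$$

where $f_0$ is constant and $f_1$ is a linear combination of the $X_\nu^{\pm1}$. Substitute into (23) and separate the parts that are even and odd under $X\mapsto-X$:

$$
\ell_\sigma f_1+\gamma f_0=-\jmath\sigma_i\big(\tfrac12\dot q_d^TM_\sigma\dot q_d-U_\sigma\big), \tag{27}
$$

$$
pf_1+\gamma f_1+\ell_\sigma f_0+\gamma(M_\sigma\dot q_d)_i=0. \tag{28}
$$

The substitution $X_\nu\mapsto X_\nu^{-1}$, made for all $\nu$, fixes $\dot q_d$ and $\ell_\sigma$. By (27) it also fixes $f_1$. It therefore reverses the sign of $pf_1$ and fixes every other term of (28). Thus $pf_1=0$, and so $f_1=0$.

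If $\sigma_i=0$, equation (27) gives $f_0=0$. If $\sigma_i\ne0$, equation (27) and the independence of (24) give $M_\sigma=0$, and then (28) gives $f_0=0$. In either case (28) yields $f=0$. Hence $\Upsilon_\sigma(a)=0$ for every $\sigma\ne0$, and joint $i$ is linear by Step 1.

*Step 4: Linear joints.* Put $M'=M_{v,0}$ and $B'=B_v$. The zero mode of (25) shows that the polynomial

$$
d(s)(M_{ii}s+B_{ii})-\pi_i(s)(M'_{ii}s+B'_{ii})
$$

vanishes at $s=\pm\jmath\omega_\nu$ for $\nu\in J_i$. It has degree at most three and at least four zeros, so it vanishes identically. Comparing degrees gives $M'_{ii}=0$, and hence

$$
\frac{d(s)}{\pi_i(s)}=\frac{B'_{ii}}{M_{ii}s+B_{ii}},\qquad B'_{ii}\ne0.
$$

Thus $\pi_i(-B_{ii}/M_{ii})=0$, and $(d/\pi_i)(\jmath\omega)$ is nonreal for every real $\omega\ne0$. For $l\ne i$ and $\nu\in J_l$, the zero mode of (25) gives

$$
M_{il}\,(d/\pi_i)(\jmath\omega_\nu)=M'_{il}\in\mathbb R.
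$$

Therefore $M_{il}=0$, and the joint is a flywheel. ∎

*Corollary 1:* Consider a coupled revolute arm with $n\ge2$, a minimal regressor, and a reference as in Theorem 4. Let the inner gains be any positive values, with $K_c$ satisfying Assumption 2 in the PID case. Then all conclusions of Theorem 3 hold. In particular, if $\hat w(0)=0$ and $\hat a(0)=0$, then for all remaining initial values the tracking errors vanish exponentially and

$$
\hat\kappa\to\kappa,\qquad \hat w\to\mu w,\qquad \hat a\to\frac a\mu,\qquad
\mu=\left(\frac{a^T\Gamma^{-1}a}{2\sum_i(k_i\lambda_i)^{-1}}\right)^{1/3}, \tag{29}
$$

with exponential convergence.

*Proof:* For a flywheel, the Lagrangian is independent of $q_i$ and contains $\dot q_i$ only through $M_{ii}\dot q_i^2/2$. A coupled arm with $n\ge2$ therefore has no flywheel. Apply Theorems 4 and 3, with $Q_0=0$ for (29). ∎

*Remark 3:* The exception in Theorem 4 cannot be removed. For a flywheel with $\pi_i=(p+B_{ii}/M_{ii})\tilde\pi$, the transfer function from $q_{c,i}$ to $q_i$ is

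$$
\frac{k_i\tilde\pi(p)}{M_{ii}p^r+k_i\tilde\pi(p)}.
$$

It is unchanged when the unknown damping and the cancelled zero vary together. No command applied from rest distinguishes these systems.

### B. Further Discussions

The factor in (29) can be far from one. The joint-space PI simulation in [1] starts from $\hat w(0)=0$ and $\hat a(0)=0$, with $(k_1,k_2,k_3)=(1800,900,300)$, $\lambda_i=0.5$, and $\Gamma=0.5I$. With these settings, and a regressor and reference as in Corollary 1, we obtain $\mu=(100\,a^Ta)^{1/3}$. If $|a|=10$, for example, the scale weights settle at about $21.5$ times their true values, while the gain ratios are exact. Knowledge of one nonzero entry of $a$ determines $\mu$, and hence all the effective inner gains.

The constant-gain composite laws of [1, Sec. IV-B] and the teleoperation laws of [2] also conserve (6), by the calculation in Lemma 1. We make no convergence claim for those controllers.

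Our theorems concern noise-free, continuous-time operation with a smooth regressor, so Coulomb friction is not covered. Sampling also changes the invariant. A forward Euler step of (4) changes $Q$ by exactly $-\frac12\|\hat a_{j+1}-\hat a_j\|^2$, where $j$ is the sample index. Using $(\hat a_j+\hat a_{j+1})/2$ in the update of $\hat w$ restores exact conservation.

## V. Conclusion

We have studied the limits of the estimates in the joint-space dynamic modularity controller under almost periodic references. The gain ratios of every exposed joint are recovered. When all joints are exposed and no regressor row generates a nonzero constant, the remaining estimates converge without persistent excitation. Under the conditions of Corollary 1, tracking a multisine of arbitrarily small amplitude from zero initial estimates reveals the dynamics and all effective inner gains, up to the one common factor that motion cannot determine. The controller selects that factor according to (29).
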